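\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Quasi-Polynomial Delay Bounds for\\ Multiclass FIFO Tandems and Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one FIFO server with class-dependent service rates and leaky-bucket traffic, a tight delay bound is given by Jiang and Misra \cite{JM}. We determine how delay grows when such servers form a tandem or a unidirectional ring. Let the sources impose on each server a load of at most $\rho<1$ and a burst of at most $\sigma$, measured in service time. We prove that delay is bounded on every ring, whatever the rates. For fixed $\rho$, the worst delay over all tandems and rings with routes of at most $h$ hops is
$$\sigma\exp\Big(\frac{\ln^2h}{2\ln(1/\rho)}+O(\ln h)\Big).$$
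The lower bound holds on tandems with two rates whose ratio is polynomial in $h$. We also show that, when routes may revisit servers, a directed graph guarantees bounded delay for all routes and rates with load below one if and only if each of its strongly connected components is a vertex or a cycle. For random traffic on tandems and rings, we obtain tail bounds that need no independence between classes, and stability under all stationary ergodic inputs with load below one.
\end{abstract}

\section{Introduction}\label{sec-1}

A multiclass FIFO server handles packets in order of arrival, at a rate that depends on their class. Packets often cross several such servers. In a chain of network functions, the flow that is expensive to decrypt need not be the one that is expensive to transcode. In a factory, parts may circle through the same machines several times, with a different operation on each pass. In both cases, a class that is slow at one server may be fast at the next.

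The single server is understood. If class $c$ has leaky-bucket parameters $(r_c,\sigma_c)$ and service rate $C_c$, put $\rho=\sum_c r_c/C_c$ and $\sigma=\sum_c\sigma_c/C_c$. When $\rho\le1$, the worst delay is exactly $\sigma$ \cite{J13}, \cite[Theorem 1]{JM}. The extension to networks is suggested in \cite{J13}. It raises two questions. On which networks does $\rho<1$ at every server guarantee bounded delay? And how large can the delay be, in terms of $\rho$ and $\sigma$?

On the first question, Bramson \cite{B94} and Seidman \cite{Seidman} showed that FIFO networks can be unstable with all loads below one. Rings are known to be stable, under every work-conserving discipline, when the rates do not depend on the class \cite{TG,DW,Bouillard}. Bramson's stability theorem for stochastic FIFO networks of Kelly type \cite{B96} also assumes class-independent rates. With class-dependent rates, Rybko and Stolyar \cite{RS} proved FIFO stable for two Markovian classes that cross two servers in opposite directions, which is a ring of two servers. Chen and Zhang \cite{CZ} gave sufficient conditions that extend this result. We know of no earlier theorem that covers all rings at all loads below one.

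On the second question, worst-case delays in feed-forward FIFO networks with class-independent service can be computed by a mixed integer program of exponential size \cite{BS}. For a tandem with one common rate, the delay is at most linear in the number of servers. With class-dependent rates, applying \cite{JM} hop by hop gives an exponential bound.

We show that every multiclass FIFO ring with $\rho<1$ has bounded delay. The true worst-case growth with the route length $h$, on tandems and rings, is $h^{\Theta(\log h)}$ at every fixed load $0<\rho<1$. Our upper and lower bounds agree up to a factor polynomial in $h$. The worst case here is over all rates, and the lower bound uses a rate ratio polynomial in $h$. The ring theorem also leads to a complete answer to the first question in terms of the graph of servers, when routes are arbitrary walks.

Section~\ref{sec-2} explains why the standard methods do not give these results. Section~\ref{sec-3} proves the upper bound, the lower bound, the classification of graphs and a stochastic bound. Section~\ref{sec-4} evaluates the bounds in several settings.

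\section{Difficulties}\label{sec-2}

\subsection{The Single-Class Bound}
The usual analysis of a tandem follows a chain of busy periods backwards, one per server \cite{SZF,Bouillard}. Suppose there are $N$ servers with one common rate, and the chain has total length $T$. The packets of a class that are served in the chain were injected in consecutive time windows, and all these windows are charged at the same rate. This gives $T\le\rho T+N\sigma$, a linear bound.

With class-dependent rates, traffic injected while the chain is at one server may be charged at another, where it is much slower. Replacing every rate by the smallest one repairs the argument, but imposes the restrictive load condition that \cite{JM} set out to remove. Moreover, a ring with class-dependent rates can be unstable under a priority discipline \cite{RS}. A proof for rings therefore cannot rely on work conservation alone.

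\subsection{The Hop-by-Hop Bound}
Following Cruz \cite{Cruz}, one can increase the burst of a class by its rate times its upstream delay. For routes of at most $h$ hops, the bound of \cite{JM} then gives, for the worst delay $D_i$ at server $i$,
$$D_i\le\sigma+\rho\,(D_{i-1}+\cdots+D_{i-h+1}).$$
On a tandem this yields the end-to-end bound $\sigma((1+\rho)^N-1)/\rho$. On a ring it yields a bound only if $\rho<1/(h-1)$, the threshold known from \cite{CL}.

The recursion is wasteful because it charges the same stretch of the packet stream many times. Packets cannot overtake in a FIFO tandem or ring. We use this to keep the charged stretches disjoint.

\section{Main Results}\label{sec-3}

\subsection{System Model and Notation}
There are finitely many servers and classes. Class $c$ follows a fixed route of $h_c$ servers, possibly with repetitions. We call $(c,k)$, $1\le k\le h_c$, a \emph{hop}, located at the $k$th server of the route. Each packet has a positive service time at each of its hops. Servers are FIFO and work-conserving, have unlimited buffers, and break ties arbitrarily. A packet reaches its next server at the moment it finishes service. The network is empty before time $0$, and finitely many packets are injected in any bounded interval. The \emph{delay} of a packet is the time from its injection to its final departure.

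Let $W_{c,k}[s,t]$ be the total service time, at hop $(c,k)$, of the class $c$ packets \emph{injected} in $[s,t]$. The traffic is \emph{$(\sigma,\rho)$-constrained} if there are numbers $\rho_{c,k},\sigma_{c,k}\ge0$ such that
\begin{equation}\label{eq-con}
W_{c,k}[s,t]\le\rho_{c,k}(t-s)+\sigma_{c,k}\qquad(0\le s\le t)
\end{equation}
and, for each server $i$,
$$\sum_{(c,k)\text{ at }i}\rho_{c,k}\le\rho,\qquad\sum_{(c,k)\text{ at }i}\sigma_{c,k}\le\sigma.$$
In the \emph{constant-rate model}, which is that of \cite{JM}, class $c$ injects at most $r_c(t-s)+\sigma_c$ units of traffic in $[s,t]$ and is served at rate $C_{c,k}$ at its $k$th hop. Then $\rho_{c,k}=r_c/C_{c,k}$ and $\sigma_{c,k}=\sigma_c/C_{c,k}$.

In a \emph{tandem}, the servers are $1,\dots,N$ and each route has the form $i,i+1,\dots,j$. In a \emph{ring}, the same holds modulo $N\ge1$, and a route may go around any number of times. In both cases we index the servers by all integers. On a ring the index is read modulo $N$, and on a tandem the additional servers carry no traffic.

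Throughout, $0<\rho<1$, $\lambda=\ln(1/\rho)$, and
$$E_\rho(x)=\sum_{k\ge0}\rho^{k(k-1)/2}\,\frac{x^k}{k!}.$$
This function is known from Mahler's problem on partitions into powers \cite{Mahler,dB}, and it enters our proof through a count of the same kind. When all routes have at most $h$ hops, $H$ denotes the least positive integer such that
\begin{equation}\label{eq-H}
(1-\rho)H\ge6h\big(2+\lambda^{-1}\ln(2H)\big),
\end{equation}
and we put $\Gamma=2E_\rho(2H)/(1-\rho)$.

\subsection{Delay Bounds for Tandems and Rings}\label{sec-upper}

We first describe how to trace time backwards. Server $i$ is \emph{busy} at time $t\ge0$ if some service starts before $t$ and ends at or after $t$. In that case, let $\psi_i(t)$ be the time at which the packet in service joined the queue. Otherwise let $\psi_i(t)=t$. Let $b_i(t)$ be the last time in $[0,t]$ at which server $i$ is not busy. By FIFO and work conservation, both maps are nondecreasing, and
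$$0\le b_i(t)=\psi_i(b_i(t))\le\psi_i(t)\le t.$$

We call the time axis at the input of server $i$ \emph{level} $i$. The \emph{projection} from level $i$ to a level $j\le i$ is the map $\psi_j\circ\cdots\circ\psi_{i-1}$. A closed interval is projected by projecting its endpoints. A packet that leaves server $i$ at time $t$ joined it at time $\psi_i(t)$, so projection follows each packet back to its injection.

Given a level $i$ and a time $t$, define the chain of busy periods by
$$u_0=t,\qquad u_{m+1}=b_{i-m-1}(u_m),\qquad T_m=T_m(i,t)=t-u_m.$$
The sequence $T_m$ is nondecreasing and at most $t$, and
\begin{equation}\label{eq-add}
T_{m+m'}(i,t)=T_m(i,t)+T_{m'}(i-m,u_m).
\end{equation}
Since $b_j\le\psi_j$, a packet that completes its $k$th hop at server $i-1$ at or after time $t$ was injected at or after time $u_k$. So it suffices to bound $T_k$.

\begin{lemma}\label{lem-split}
Let the traffic on a tandem or ring be $(\sigma,\rho)$-constrained. For an interval $I=[s,t]$ at level $i+1$, put $u=\max\{s,b_i(t)\}$ and define, at level $i$,
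$$I'=[\psi_i(s),\psi_i(u)],\qquad I''=[\psi_i(u),\psi_i(t)].$$
Let $I^*$ be a longest one among the projections of $I''$ to the levels $i-k+1$, where $(c,k)$ ranges over the hops at server $i$. If there are no such hops, let $I^*=I''$. Then
$$|I|\le|I'|+\rho|I^*|+\sigma.$$
\end{lemma}

\begin{proof}
We have $u-s\le|I'|$. This is trivial if $u=s$, and otherwise follows from $\psi_i(u)=u$ and $\psi_i(s)\le s$. The server is busy throughout $(u,t]$, with packets that joined it during $I''$. Those on hop $(c,k)$ were injected during the projection of $I''$ to level $i-k+1$. Summing (\ref{eq-con}) over the hops at $i$ gives $t-u\le\rho|I^*|+\sigma$.
\end{proof}

Iterating Lemma~\ref{lem-split} produces a binary tree in which every split pays for a burst. Expanding the tree to a fixed depth would cost exponentially much in that depth. Instead we cut it at a random place, chosen so that each level is charged only once on average.

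\begin{lemma}\label{lem-avg}
Let the traffic on a tandem or ring be $(\sigma,\rho)$-constrained, with routes of at most $h$ hops. Let $n\ge1$ be an integer and $J=\lfloor h(2+\lambda^{-1}\ln n)\rfloor$. On a tandem one may instead take $J=N$. Then, for every $(i,t)$,
\begin{equation}\label{eq-avg}
(1-\rho)\sum_{m=0}^{n-1}T_m\le\rho J\,T_{n+J}+n\sigma E_\rho(n).
\end{equation}
For this, (\ref{eq-con}) is needed only on subintervals of $[t-T_{n+J+h},\,t]$.
\end{lemma}

\begin{proof}
\emph{The tree.} The root is the interval $[0,t]$ at level $i$. A node $v$ with interval $I_v$ has the left child $I_v'$ and the right child $I_v^*$ given by Lemma~\ref{lem-split}. Both lie at levels strictly below that of $v$. The \emph{order} $d(v)$ is the number of right steps from the root to $v$. The nodes of order $0$ are the intervals $[0,u_m]$ at the levels $i-m$.

Consider two nodes at the same level. Neither is an ancestor of the other, so they descend from different children of some node $v$. One is contained in a projection of $I_v'$, and the other in a projection of $I_v''$. Projections are monotone, so the first lies to the left of the second. In particular, the nodes of positive order at level $i-m$ lie in $[u_m,t]$ and do not overlap. Therefore
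\begin{equation}\label{eq-level}
\sum_{v\text{ at level }i-m,\ d(v)\ge1}|I_v|\le T_m.
\end{equation}

\emph{The cut.} Give node $v$ the price $\pi(v)=\pi_{d(v)}$, where $\pi_0=1$ and $\pi_d=\rho^{1-d}$ for $d\ge1$. Let $\gamma(v)$ be the total price of the strict ancestors of $v$. Given a budget $U\in[0,n)$, call $v$ \emph{expanded} if $\gamma(v)+\pi(v)\le U$, and \emph{stopped} if $\gamma(v)\le U<\gamma(v)+\pi(v)$. These are the internal nodes and the leaves of a finite binary tree. Apply Lemma~\ref{lem-split}, multiplied by $\rho^{d(v)}$, at every expanded node $v$. This gives
$$t\le\sum_{v\text{ stopped}}\rho^{d(v)}|I_v|+\sigma\sum_{v\text{ expanded}}\rho^{d(v)}.$$

A node of order $d$ is determined by the numbers $g_0,\dots,g_d\ge1$ of nodes of each order on its path from the root, itself included. If it is expanded, then $\sum_e\pi_eg_e\le n$. The disjoint unit cubes $\prod_e(g_e-1,g_e]$ then lie in a simplex of volume $n^{d+1}\rho^{d(d-1)/2}/(d+1)!$. Hence
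$$\sum_{v\text{ expanded}}\rho^{d(v)}\le\sum_{d\ge0}\rho^{d(d+1)/2}\frac{n^{d+1}}{(d+1)!}\le E_\rho(n).$$
The only stopped node of order $0$ is $[0,u_{\lfloor U\rfloor}]$, so
$$T_{\lfloor U\rfloor}\le\sum_{v\text{ stopped},\ d(v)\ge1}\rho^{d(v)}|I_v|+\sigma E_\rho(n).$$
Now integrate over $U\in[0,n)$. A node $v$ can be stopped only if $\gamma(v)<n$, and then for a set of budgets of measure at most $\pi(v)$. Since $\rho^d\pi_d=\rho$ for $d\ge1$,
\begin{equation}\label{eq-int}
\sum_{m=0}^{n-1}T_m\le\rho\sum_{\gamma(v)<n,\ d(v)\ge1}|I_v|+n\sigma E_\rho(n).
\end{equation}

\emph{The levels reached.} A node with $\gamma(v)<n$ has at most $n-1$ strict ancestors. A left step lowers the level by $1$, and a right step lowers it by some $k\le h$. We claim that the excesses $k-1$ along the path add up to at most $J$. If $d(v)\ge2$, then $v$ has an ancestor of price $\rho^{2-d(v)}<n$. So in all cases $d(v)\le2+\lambda^{-1}\ln n$, which proves the claim for the first value of $J$. On a tandem, the steps with $k>1$ pass over disjoint sets of $k$ servers in $\{1,\dots,N\}$, which proves it for $J=N$.

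Thus the nodes in (\ref{eq-int}) lie at levels $i-m$ with $m<n+J$. By (\ref{eq-level}), their total length is at most $\sum_{m<n}T_m+JT_{n+J}$, and (\ref{eq-avg}) follows. Finally, (\ref{eq-con}) was applied only to projections of $I_v''$ for expanded $v$. Each of these lies in $[u_m,t]$ for some $m\le n+J+h$.
\end{proof}

\begin{theorem}\label{th-upper}
Let the traffic be $(\sigma,\rho)$-constrained with $\rho<1$.
\begin{itemize}
\item[(a)] On a tandem of $N$ servers, every packet has delay at most
$$\frac{2\sigma}{1-\rho}\,E_\rho\Big(\Big\lceil\frac{2N}{1-\rho}\Big\rceil\Big).$$
\item[(b)] On a tandem or ring of any size with routes of at most $h$ hops, every packet has delay at most
$$\frac{4\sigma}{1-\rho}\,E_\rho(2H).$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) Start from a level $i\le N+1$. Then $T_m=T_N$ for $m\ge N$. With $J=N$ and $n\ge N$, (\ref{eq-avg}) gives $((1-\rho)n-N)\,T_N\le n\sigma E_\rho(n)$. Take $n=\lceil2N/(1-\rho)\rceil$, so that $N\le(1-\rho)n/2$.

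(b) Take $n=2H$. By (\ref{eq-H}), $J\le(1-\rho)H/6$ and $n+J+h\le3H$. The sum on the left of (\ref{eq-avg}) is at least $HT_H$, so
\begin{equation}\label{eq-contract}
T_H\le\tfrac16T_{3H}+\Gamma\sigma.
\end{equation}
Fix a horizon $t_0$, and let $T^*\le t_0$ be the supremum of $T_H(i,t)$ over all $i$ and all $t\le t_0$. By (\ref{eq-add}), $T_{3H}(i,t)\le3T^*$ for $t\le t_0$. Hence $T^*\le T^*/2+\Gamma\sigma$, that is, $T^*\le2\Gamma\sigma$. Since $t_0$ is arbitrary and $h\le H$, the bound follows.
\end{proof}

\subsection{Tightness}\label{sec-lower}

The next theorem shows that the growth of $E_\rho$ is really present in the delay.

\begin{theorem}\label{th-lower}
Let $K\ge1$ be an integer and let $n$ be a power of two with $n\rho^K\ge384$. There is a constant-rate tandem of $N=nK$ servers, with routes of at most $2n$ hops, service rates $1$ and $8N^2$ only, and $(2,\rho)$-constrained traffic, in which some packet has delay at least
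$$\frac18\Big(\frac n{32}\Big)^K\rho^{K(K+1)/2}.$$
\end{theorem}

The idea is to stretch parts of the packet stream and refill them. If $q$ consecutive portions of the stream are slow at $q$ consecutive servers, their service times add up, and together they take a long time to pass. During that time a new source can insert a large batch into this part of the stream without exceeding its rate. These batches serve as the portions of the next stage. Each stage multiplies the batch size by about $\rho q$. It also multiplies the density of work along the stream by about $\rho$, which limits the number of stages to about $\lambda^{-1}\ln n$.

\begin{proof}
\emph{Parameters.} Put
$$\delta=\frac1{4K^2},\qquad r=(1-\delta)\rho,\qquad\beta=(1-\delta)r,\qquad\kappa=8N^2=\frac{2n^2}\delta.$$
Then $\beta^e\ge\rho^e/2$ for all integers $0\le e\le K^2$. For $0\le s<K$, let $q_s$ be the largest power of two not exceeding $n\beta^{K-1-s}/16$. Starting from $P_0=1$ and $\ell_0=\beta^{K-1}/4$, define
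$$w_s=q_sP_s,\qquad P_{s+1}=\beta w_s,\qquad\ell_{s+1}=q_s\ell_s.$$
Then $P_s/\ell_s=w_s/\ell_{s+1}=4\beta^{s+1-K}$, and consequently
\begin{equation}\label{eq-par}
\beta q_s>\frac{n\beta^{K-s}}{32}\ge6,\qquad q_s\text{ divides }n,\qquad4\ell_{s+1}\le w_s\le\frac{n\ell_s}4.
\end{equation}

\emph{Positions in the stream.} Let $V_j(t)$ be the workload of server $j$, including arrivals at time $t$. For real $x$, define
$$t_1(x)=x,\qquad t_{j+1}(x)=t_j(x)+V_j(t_j(x)).$$
These are the arrival times of an imaginary \emph{probe} $x$ that needs no service. Service times are positive, so a packet reaches server $j$ by time $t_j(x)$ if and only if it leaves by time $t_{j+1}(x)$. We say that a packet \emph{lies in} $(x,y]$ if it reaches server $j$ during $(t_j(x),t_j(y)]$. This does not depend on which server $j$ of its route is used, nor on how ties are broken.

\emph{Servers and classes.} Stage $s$ consists of the servers $sn+1,\dots,(s+1)n$. Write $q=q_s$ and divide the stage into $n/q$ \emph{phases} of $q$ consecutive servers. The \emph{cells} of stage $s$ are the intervals $((u-1)\ell_s,u\ell_s]$, $u\ge1$.

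Each server owns one class. That class is served at rate $1$ (\emph{slow}) at its own server, where its route ends, and at rate $\kappa$ (\emph{fast}) at all earlier servers of its route. The class of the $e$th server of phase $g$ is assigned the cells
$$u\equiv e-gq\pmod n\qquad(1\le e\le q,\ 1\le g\le n/q).$$
Every cell is assigned to exactly one class of the stage. We will arrange the following property.
\begin{itemize}
\item[$(*)$] A class of stage $s$ has exactly $P_s$ units of traffic in each cell assigned to it, and no other traffic.
\end{itemize}
For $v\ge1$, call the cells $(v-1)n+1,\dots,vn$ a \emph{period}. Within it, the cells $vn-gq+1,\dots,vn-gq+q$ form a \emph{group} of phase $g$. Later groups of a period thus belong to earlier phases. The groups of stage $s$ are the cells of stage $s+1$. Since $n/q$ divides $n$, all cells assigned to one class of stage $s+1$ are groups of one phase of stage $s$. That class enters at the server immediately after this phase. The classes of stage $0$ enter at server $1$.

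No route has more than $2n$ hops. A server of stage $s$ sees only classes of stages $s$ and $s+1$, hence at most $2n$ classes, of which one is slow there.

The timing of the probes is given by the following lemma, proved in Appendix~\ref{app-timing}.

\begin{lemma}\label{lem-timing}
Consider a phase of stage $s$ with servers $j,\dots,j+q-1$. Suppose that every class entering before server $j+q$ satisfies $(*)$.
\begin{itemize}
\item[(i)] For every multiple $x$ of $\ell_s$, we have $t_{sn+1}(x)\le x+w_s/2$ and $t_{j+q}(x)\le x+3w_s$.
\item[(ii)] For every group $(x,x+\ell_{s+1}]$ of this phase, we have $t_{j+q}(x)\le t_j(x)+\delta w_s$, and $t_{j+e}(x+e\ell_s)\ge t_j(x)+eP_s$ for $0\le e\le q$.
\end{itemize}
\end{lemma}

\emph{Sources.} We define the sources in the order of their entry servers. This is legitimate because $t_j$ depends only on the classes entering before server $j$.

A class of stage $0$ injects one packet of size $1$ at time $u\ell_0$ for each of its cells $u$. Property $(*)$ holds, and the packets are $n\ell_0\ge4q_0>1/r$ apart.

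Consider a class of stage $s+1$ entering at server $j+q$, and one of its cells $(x,x+\ell_{s+1}]$. Lemma~\ref{lem-timing}(ii) gives
$$t_{j+q}(x+\ell_{s+1})-t_{j+q}(x)\ge(1-\delta)w_s=P_{s+1}/r.$$
Put $l=P_{s+1}/\lceil P_{s+1}\rceil\le1$. The class injects packets of size $l$ at the times $t_{j+q}(x)+al/r$, for $a=1,\dots,\lceil P_{s+1}\rceil$. These packets lie in the cell, so $(*)$ holds. Any two packets of the class are at least $l/r$ apart.

Every class therefore has leaky-bucket parameters $(r,1)$. At each server, the load is at most $r(1+2n/\kappa)\le\rho$ and the burst is at most $1+2n/\kappa\le2$.

\emph{The delayed packet.} Let $s=K-1$. Take a group $(x,x+\ell_K]$ of this stage, and in its last cell take the last packet of the class assigned to that cell. By Lemma~\ref{lem-timing}(i), this packet is injected by time $x+\ell_K+w_s/2$. By (ii) with $e=q-1$, the cell reaches its slow server after time $x+(q-1)P_s$. So the packet leaves no earlier than $x+w_s$, and by (\ref{eq-par}) its delay is at least $w_s/4$. Finally,
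$$w_{K-1}\ge\prod_{s=0}^{K-1}\beta q_s\ge\Big(\frac n{32}\Big)^K\beta^{K(K+1)/2}\ge\frac12\Big(\frac n{32}\Big)^K\rho^{K(K+1)/2},$$
which completes the proof.
\end{proof}

\subsection{General Topologies}\label{sec-graphs}

Let $G$ be a finite directed graph, with loops allowed, whose vertices are the servers. Call $G$ \emph{stable for multiclass FIFO} if every constant-rate network whose routes are walks in $G$, and whose load is below one at every server, has a finite delay bound.

\begin{theorem}\label{th-graph}
The graph $G$ is stable for multiclass FIFO if and only if each of its strongly connected components is a single vertex or a directed cycle.
\end{theorem}

Similar conditions occur in adversarial queueing theory, where packets have unit service times \cite{AAF,ABS}. The new part of Theorem~\ref{th-graph} is sufficiency. For necessity we adapt Bramson's mechanism \cite{B94}, in which repeated quick visits hold a class at a busy server.

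\begin{proof}
\emph{Sufficiency.} Treat the components in topological order. A route cannot return to a component that it has left. If the total delay in earlier components is at most $D$, then class $c$ enters the present component with parameters $(r_c,\sigma_c+r_cD)$. This component is a ring or a one-server tandem, so Theorem~\ref{th-upper} applies.

\emph{Necessity.} Suppose some component is neither a vertex nor a cycle. A shortest cycle in it misses some vertex $w$ of the component, since otherwise an additional arc would give a shorter cycle. Fix a vertex $v$ on this cycle. Class $1$ starts at $v$, goes around the cycle ten times, and then follows a shortest path to $w$. Class $2$ follows a shortest path from $w$ to $v$.

Packets have size $1$, and $r_1=r_2=0.9$. The service time is $1$ at the last hop of each route. At all other hops, called fast, it is $1/(1000L)$, where $L$ is the total number of hops. Every load is below one.

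Say that the network is in \emph{state $M$} if it holds only class $1$ packets at $w$, with workload $M$. A burst of $101$ class $1$ packets leads to a state $M\ge100$. We show that from any such state one can reach a state $M'\ge2M$.

Reset the clock to $0$. Inject class $2$ at the multiples of $1/0.9$ in $(0,5M]$, and class $1$ at those in $(1.1M,5M]$. All the fast services of these packets together take less than $\eta=M/100$. Let $\tau$ be the first time at which a new class $1$ packet reaches $w$.

A class $2$ packet injected at a time $t<\tau$ reaches $v$ between the times $M$ and $\max\{t,M\}+\eta$. So, for $1.1M\le t\le\min\{\tau,5M\}$, the workload of $v$ just before time $t$ is at least
$$0.9(t-\eta)-1-(t-M)\ge0.4M.$$
Each new class $1$ packet visits $v$ eleven times after time $1.1M$. If $\tau\le5M$, the first one to reach $w$ would wait at least $0.4M$ on each visit, giving $\tau\ge5.5M$. Hence $\tau>5M$.

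Consider the busy period of $v$ in which the last class $2$ packet is served, and let it start at time $s\le5M+\eta$. If $s\le M+\eta$, it contains at most $4.5M$ class $2$ services. Otherwise it contains at most $0.9(5M-s+\eta)+1$ of them. In both cases class $2$ has left by time $5.5M+2\eta$. After that, only fast services keep class $1$ from $w$, so all of class $1$ has reached $w$ by time $5.6M$. The network is then in a state
$$M'\ge(0.9\cdot3.9M-1)-0.6M\ge2M.$$
Repeating these rounds respects the parameters $(0.9,102)$ for both classes and makes the delay unbounded.
\end{proof}

\subsection{Delay Bounds for Random Traffic}\label{sec-random}

As in \cite[Theorem 3]{JM}, we describe random traffic by generalized stochastically bounded burstiness \cite{Yin}. Given numbers $\rho_{c,k}\ge0$, put
$$S_{c,k}(t)=\sup_{0\le s\le t}\big(W_{c,k}[s,t]-\rho_{c,k}(t-s)\big),$$
with $S_{c,k}(t)=0$ for $t<0$. The \emph{virtual delay} $D(t)$ is the least $\tau\ge0$ such that all packets injected by time $t$ have left by time $t+\tau$.

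\begin{theorem}\label{th-random}
Consider a tandem or ring with routes of at most $h$ hops and $L$ hops in total. Suppose that the $\rho_{c,k}$ add up to at most $\rho<1$ at each server, and that $P\{S_{c,k}(t)>x\}\le\bar F_{c,k}(x)$ for all $t,x\ge0$. Put $\epsilon=1/(60L\Gamma)$. Then, under any dependence among classes and hops, for all $t\ge0$ and $\tau>0$,
$$P\{D(t)>\tau\}\le\sum_{(c,k)}\sum_{j\ge0}\bar F_{c,k}\big(\epsilon(1+\epsilon)^j\tau\big).$$
\end{theorem}

\begin{proof}
Put $t'=t+\tau$ and $x_j=((1+\epsilon)^j-1)\tau$. By the union bound, it suffices to show that $D(t)\le\tau$ whenever
\begin{equation}\label{eq-good}
S_{c,k}(t'-x_j)\le\epsilon(x_j+\tau)\qquad\text{for all hops }(c,k)\text{ and all }j\ge0.
\end{equation}
Each $S_{c,k}$ decreases at rate at most $1$, and $x_{j+1}-x_j=\epsilon(x_j+\tau)$. So (\ref{eq-good}) implies $S_{c,k}(t'-x)\le2\epsilon(x+\tau)$ for all $x\ge0$. On the window $[t'-x,t']$, the traffic is therefore $(\sigma,\rho)$-constrained with $\sigma=(x+\tau)/(30\Gamma)$.

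Fix a level $i$, and write $T_m=T_m(i,t')$ and $y_j=T_{(j+1)H}-T_{jH}$. Apply (\ref{eq-contract}) at level $i-jH$ and time $t'-T_{jH}$. By the last sentence of Lemma~\ref{lem-avg} and by (\ref{eq-add}), we may take $x=T_{(j+3)H}$. Thus
$$y_j\le\frac{y_j+y_{j+1}+y_{j+2}}6+\frac{y_0+\cdots+y_{j+2}+\tau}{30}.$$
The number $Y=\sup_j(3/4)^jy_j$ is at most $t'$, and it satisfies
$$Y\le\Big(\frac{37}{54}+\frac{64}{270}\Big)Y+\frac\tau{30}.$$
Hence $T_H(i,t')\le Y\le3\tau/7$ for every $i$. Every packet still present at time $t'$ was therefore injected after time $t$.
\end{proof}

\section{Examples}\label{sec-4}

The corollaries in this section are proved in the Appendix.

\subsection{Long Routes}
Let $\Delta_N(\rho)$ be the supremum of delay divided by $\sigma$, over all $(\sigma,\rho)$-constrained tandems of $N$ servers. Let $\Delta^h(\rho)$ be the same supremum over all tandems and rings with routes of at most $h$ hops. The bound of \cite{JM} corresponds to $\Delta_1(\rho)=1$.

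\begin{corollary}\label{cor-long}
For every fixed $\rho\in(0,1)$, as $h\to\infty$ and $N\to\infty$,
$$\ln\Delta^h(\rho)=\frac{\ln^2h}{2\ln(1/\rho)}+O(\ln h),\qquad
\ln\Delta_N(\rho)=\frac{\ln^2(N/\ln N)}{2\ln(1/\rho)}+O(\ln N).$$
\end{corollary}

In particular, no bound of the form $\sigma$ times a polynomial in $N$ holds for all multiclass FIFO tandems, however small the fixed load is. A bound that is polynomial in the path length must use more information than the two sums that suffice for one server.

\subsection{Heavy Load}
With short routes, class-dependent rates still change the dependence on the load. The familiar factor $1/(1-\rho)$ moves into the exponent.

\begin{corollary}\label{cor-heavy}
For every fixed $h\ge1024$ there are constants $c_1,c_2>0$ such that, for all $\rho$ close enough to $1$,
$$\frac{c_1}{1-\rho}\le\ln\Delta^h(\rho)\le\frac{c_2}{1-\rho}\ln^2\frac1{1-\rho}.$$
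The lower bound holds on tandems of $O(1/(1-\rho))$ servers.
\end{corollary}

The constants in these results have not been optimized. Both lower bounds use coordinated sources and the rate ratio $8N^2$. We have not determined the growth of the delay when the ratio of the rates is bounded.

\subsection{Rings with Random Input}
The next corollary extends the FIFO theorem of Rybko and Stolyar \cite{RS} to any number of servers, classes and laps. It covers, for example, every re-entrant line with route $1,\dots,N,1,\dots,N,\dots$.

\begin{corollary}\label{cor-random}
On a tandem or ring, let the injections of each class, marked by their vectors of service times, be the restriction to $t\ge0$ of a stationary ergodic marked point process. Suppose that the mean load of every server is below one.
\begin{itemize}
\item[(a)] Under any dependence among the classes, $D(t)$ and the number of packets in the network are bounded in probability, uniformly in $t$.
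\item[(b)] If each class is a Poisson process with i.i.d.\ marks that have a finite exponential moment, then $P\{D(t)>\tau\}$ decays exponentially in $\tau$, uniformly in $t$.
\item[(c)] If the classes are independent Poisson processes and all service times are independent exponentials with hop-dependent means, the Markov chain of the network is positive recurrent.
\end{itemize}
\end{corollary}

\appendix

\section{Proof of Lemma \ref{lem-timing}}\label{app-timing}

We use induction on the stage and write $\ell=\ell_s$, $w=w_s$. Only the servers of stage $s$ up to the end of the given phase are considered. At each of them, a group holds at most $qP_s+P_{s+1}\le2w$ units of traffic. Hence the fast services of any $n/q$ consecutive groups, summed over all these servers, take at most
\begin{equation}\label{eq-fast}
n\cdot\frac nq\cdot\frac{2w}\kappa\le\delta w.
\end{equation}

(i) The first inequality is trivial for $s=0$. For $s\ge1$ it follows from the second inequality for the last phase of stage $s-1$, because $w_s=\beta q_sw_{s-1}\ge6w_{s-1}$.

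For the second inequality, note that $t_i(x)=x$ for all $i$ when $x\le0$. Let $z_i(u)$ be the total service time at server $i$ of the packets that lie in cell $u$. By FIFO,
$$t_{i+1}(u\ell)\le\max\{t_{i+1}((u-1)\ell),\ t_i(u\ell)\}+z_i(u).$$
Unroll this recursion to the beginning of the stage, as in the last-passage formula for queues in series \cite{GW}. For some $0\le u'\le u$, it bounds $t_{j+q}(u\ell)$ by $u'\ell+w/2$ plus the sum of $z$ along a path of pairs (server, cell). Both coordinates are nondecreasing along the path, and its cells lie between $u'$ and $u$.

Within a period, later groups are slow at earlier servers. So the path collects slow work from at most one group per period, and this amounts to at most $w$. By (\ref{eq-fast}), it collects at most $(1+\delta)w$ per period in total. It meets at most $(u-u')/n+2$ periods. Since $(1+\delta)w\le n\ell$ and $\delta\le1/4$,
$$t_{j+q}(u\ell)\le u\ell+w/2+2(1+\delta)w\le u\ell+3w.$$

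(ii) Put $x'=x+\ell_{s+1}-n\ell$. By (i) and (\ref{eq-par}),
$$t_{j+q}(x')\le x'+3w\le x\le t_j(x).$$
So all packets ahead of probe $x'$ have left the phase when probe $x$ enters it. The packets in $(x',x]$ lie in groups of other phases, and are therefore fast throughout this phase. By (\ref{eq-fast}), they delay probe $x$ by at most $\delta w$.

For $1\le e\le q$, the $e$th cell of the group brings $P_s$ units of slow traffic to server $j+e-1$. They arrive behind probe $x+(e-1)\ell$ and ahead of probe $x+e\ell$. Thus
$$t_{j+e}(x+e\ell)\ge t_{j+e-1}(x+(e-1)\ell)+P_s,$$
and the last inequality follows by induction on $e$. \qed

\section{Proof of Corollaries \ref{cor-long} and \ref{cor-heavy}}

\emph{Upper bounds.} For $z>0$, write the $k$th term of $E_\rho(x)$ as $z^k/k!$ times $(x/z)^k\rho^{k(k-1)/2}$. Maximizing the second factor over real $k$ gives
$$\ln E_\rho(x)\le z+\frac{(\ln(x/z)+\lambda/2)^2}{2\lambda}.$$
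For $\Delta_N$, use Theorem~\ref{th-upper}(a) with $z=\ln N$. For $\Delta^h$ with $\rho$ fixed, (\ref{eq-H}) gives $H=\Theta(h\ln h)$, and we use Theorem~\ref{th-upper}(b) with $z=\ln h$. For $h$ fixed and $\rho\to1$, we have $\lambda\sim1-\rho$ and eventually $H\le\lambda^{-3}$, and we take $z=1$.

\emph{Lower bounds.} If $n\rho^K\ge384$, then $n\rho^e/32\ge12\rho^{e-K}$ for $1\le e\le K$. So Theorem~\ref{th-lower} gives a delay $D$ with
\begin{equation}\label{eq-low}
\ln(D/\sigma)\ge K\ln12+\lambda K(K-1)/2-\ln16.
\end{equation}

For $\Delta^h$, let $n$ be the largest power of two not exceeding $h/2$, and let $K=\lfloor\lambda^{-1}\ln(n/384)\rfloor$. If $\rho$ is fixed, then $K=\lambda^{-1}\ln h-O(1)$. If $h\ge1024$ is fixed and $\rho\to1$, then $n\ge512$ and $K=\Theta(1/\lambda)$. In both cases (\ref{eq-low}) gives the claim.

For $\Delta_N$, let $K=\lfloor\lambda^{-1}\ln(N/\ln N)\rfloor-K_0$, and let $n$ be the largest power of two not exceeding $N/K$. For large $N$ we have $n\ge\lambda N/(2\ln N)$, so $n\rho^K\ge\lambda\rho^{-K_0}/2$. This is at least $384$ for a suitable integer $K_0\ge0$ that depends only on $\rho$. Append $N-nK$ unused servers and apply (\ref{eq-low}). \qed

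\section{Proof of Corollary \ref{cor-random}}

Let $m_{c,k}$ be the mean load of hop $(c,k)$. Choose numbers $\rho_{c,k}>m_{c,k}$ that add up to at most some $\rho<1$ at each server, and let $\epsilon$ be as in Theorem~\ref{th-random}.

(a) Fix a hop, drop its indices, and use the two-sided stationary version of its class. Let $\tilde S\ge S$ be defined like $S$, but with the supremum over all $s\le t$. Put $\zeta=\min\{\epsilon/2,\ \rho_{c,k}-m\}$. By the ergodic theorem, there is an a.s.\ finite $B$ such that, for all $y\ge x\ge0$,
$$W[-y,-x]\le m(y-x)+\zeta(x+y)+B=(m+\zeta)(y-x)+2\zeta x+B.$$
Hence $Z=\sup_{x\ge0}(\tilde S(-x)-\epsilon x)$ is a.s.\ finite. By stationarity, (\ref{eq-good}) fails for this hop with probability at most $P\{Z>\epsilon\tau\}$, for every $t$. Summing over the hops shows that $\sup_tP\{D(t)>\tau\}\to0$ as $\tau\to\infty$. If $t<\tau$ or $D(t-\tau)\le\tau$, then all packets present at time $t$ were injected in $(t-\tau,t]$. So their number is also bounded in probability.

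(b) Let class $c$ have arrival rate $\alpha_c$ and service time $Y_{c,k}$ at its $k$th hop. For small $\theta>0$, we have $\alpha_c(E[e^{\theta Y_{c,k}}]-1)\le\theta\rho_{c,k}$ for all hops. Kingman's martingale argument \cite{Kingman} applies: for fixed $t$, the process $\exp(\theta(W_{c,k}[t-x,t]-\rho_{c,k}x))$, $0\le x\le t$, is a supermartingale that starts at $1$. By the maximal inequality we may take $\bar F_{c,k}(x)=e^{-\theta x}$. Theorem~\ref{th-random} and $(1+\epsilon)^j\ge1+j\epsilon$ now give
$$P\{D(t)>\tau\}\le\frac{L\,e^{-\theta\epsilon\tau}}{1-e^{-\theta\epsilon^2\tau}}.$$

(c) The ordered contents of the queues form a countable Markov chain with bounded jump rates. It is irreducible on the states reachable from the empty state, which we take as its state space. Only finitely many states hold a given number of packets, so by (a) the laws of the chain are tight. An irreducible chain with tight laws is positive recurrent. \qed

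\end{document}
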